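# The Strong Robust GCV Estimate for Correlated Data: Asymptotic Optimality and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong robust generalized cross-validation (R₁GCV) choice of the Tikhonov regularization parameter when the error covariance is unknown. For eigenvalues decaying like $i^{-r}$ and a noise spectrum behaving like $i^{-rt}$, Lukas showed that the *expected* R₁GCV function locally tracks a robust risk for a range of $t$ below $t_0=1-(1-1/r)^{1/2}$. We treat the estimate that is actually computed, the global minimizer of the random function. Under assumptions on the influence matrix, the bias and the noise energy, one integral condition on the covariance makes this estimate asymptotically optimal for the robust risk. This covers Lukas's setting with normal errors and $-1/r<t<t_0$. Under two-sided eigenvalue bounds, a discrete source condition and bounds on the noise in frequency bands, we find the exact order of the estimate for every $-1/r<t<\min\{2,1+2/r\}$. It follows that $t_0$ cannot be increased, that the method is consistent if and only if $t>-1/r$, and that it has the optimal rate in the solution norm for AR(1) errors. In the same setting, a second criterion has prediction inefficiency tending to 1 for every unknown $t\in(-2,1/r)$. All the results hold in probability.

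**Subject Classifications:** 65J20, 65J22, 62G08

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is to be recovered from data $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$. The $L_i$ are bounded linear functionals, for example $L_if=Kf(x_i)$ for a compact operator $K$. The errors have mean 0 and an unknown covariance matrix $C$. The regularized solution $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2,$$

where $P$ is an orthogonal projection whose null space has finite dimension $m\ge0$.

Let $A(\lambda)$ be the matrix taking $\boldsymbol y$ to $\boldsymbol Lf_\lambda=(L_if_\lambda)_{i\le n}$, and put $\mu_1=n^{-1}\operatorname{tr}A$ and $\mu_{12}=-\mu_1'$. Wahba's GCV method [17] selects $\lambda$ by minimizing $V=n^{-1}\|(I-A)\boldsymbol y\|^2/(1-\mu_1)^2$. Its tendency to undersmooth led to robust GCV [12, 15, 16] and then to R₁GCV [13], which minimizes

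$$\overline V_1(\lambda)=(\gamma+(1-\gamma)\mu_{12}(\lambda))V(\lambda)$$

for a fixed $\gamma\in(0,1)$.

The closest earlier result is Theorem 4.3 of Lukas [14]. There the eigenvalues of the problem decay like $i^{-r}$ with $r>1$, and $f_0$ lies in the smoothness class $W_3$. The covariance has the same eigenvectors as $A$, and its spectrum is proportional to the $t$th power of the eigenvalues. The theorem is stated for $-2<t<t_0$, where

$$t_0=1-(1-1/r)^{1/2}$$

is the smaller root of $rt^2-2rt+1=0$. It says that $E\overline V_1$, shifted by a constant, is asymptotic to a strong robust risk $E\overline R_1$ near the minimizer of that risk. This minimizer has order $n^{-r(1+rt)/(3r+1)}$. For $0<t<t_0$ it is "near optimal", in that it lies between

$$\lambda^*=n^{-r/((2-t)r+1)}\quad\text{and}\quad\lambda_W^*=n^{-r/((3-t)r+1)},\tag{1.1}$$

the optimal orders for the prediction risk and the $W$ norm risk.

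That theorem is local and concerns an expectation, so it does not determine the behavior of the estimate itself. Jahn and Kirilin [6] point out that the analyses in [12, 13] also concern only expectations. Moreover, the admissible range of red noise is short: $t_0$ is about $0.087$ when $r=6$. The AR(1) errors used in the simulations of [14] are not covered either.

For independent errors, the random minimizer of ordinary GCV was analyzed by Li [10] and, for spectral cut-off, in [6]. For correlated errors in nonparametric regression, there are methods based on a parametric covariance [4], on blocks of observations [3], on an estimated autocovariance [9] and on adapted penalties [2]. For inverse problems with colored noise, the quasi-optimality rule is known to be optimal up to a constant factor under conditions on the noise and the solution [1, 7, 8]. We know of no corresponding result for the random R₁GCV estimate, even with white noise.

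Section 2 gives the spectral formulas that we use. In Section 3, Theorem 3.1 shows that the global minimizer of $\overline V_1$ is asymptotically optimal for $E\overline R_1$, under regularity assumptions and an integral condition on $C$. For a decreasing noise spectrum, this condition is necessary even for tracking in expectation. Corollary 3.1 applies the theorem under the hypotheses of [14], with normal errors and $t>-1/r$.

In Section 4 we assume power law bounds for all the eigenvalues and for the noise in dyadic frequency bands, together with a discrete source condition. The matrices $C$ and $A$ need not commute. Theorem 4.1, our main result, gives the exact order of the estimate for $-1/r<t<\min\{2,1+2/r\}$ and a one-sided bound for every other real $t$. Corollary 4.1 determines when the method is consistent and when its rate is optimal, and shows that $t_0$ is sharp. Since the rate is usually not optimal, Theorem 4.2 gives another criterion that replaces "near optimal" by "optimal". Section 5 checks the assumptions in examples.

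## 2 Representation of the R₁GCV function

Assume that the $L_i$ are linearly independent and that $\ker\boldsymbol L\cap\ker P=\{0\}$, and put $N=n-m$. By [14, Section 2], there are eigenvalues $\bar\lambda_1\ge\dots\ge\bar\lambda_N>0$ and vectors $\bar{\boldsymbol\phi}_i$, orthonormal for $n^{-1}(\cdot,\cdot)$, such that $(I-A)\boldsymbol y=\sum u_i\hat y_i\bar{\boldsymbol\phi}_i$. Here

$$u_i=\frac{\lambda}{\bar\lambda_i+\lambda},\qquad a_i=1-u_i,\qquad \hat y_i=n^{-1}(\boldsymbol y,\bar{\boldsymbol\phi}_i)=\hat g_i+\hat\varepsilon_i,$$

with $\boldsymbol g=\boldsymbol Lf_0$. Unmarked sums run over $1\le i\le N$. We have

$$1-\mu_1=n^{-1}\sum u_i,\qquad \mu_{12}=n^{-1}\sum\frac{\bar\lambda_i}{(\bar\lambda_i+\lambda)^2},\qquad \lambda\mu_{12}\le\mu_1 .$$

With $\kappa=(1-\gamma)/\gamma$ and $\rho=\sum u_i^2\hat y_i^2$, it is convenient to work with

$$U=\overline V_1/\gamma=(1+\kappa\mu_{12})(1-\mu_1)^{-2}\rho .$$

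This function extends continuously to $[0,\infty]$. Throughout, $\hat\lambda$ is any measurable minimizer of $U$ over the whole of $[0,\infty]$.

We measure accuracy by

$$R(\lambda)=\sum(a_i\hat y_i-\hat g_i)^2,\qquad R_W(\lambda)=\sum(1+\bar\lambda_i^{-1})(a_i\hat y_i-\hat g_i)^2 .$$

The first is the prediction error $n^{-1}\|\boldsymbol Lf_\lambda-\boldsymbol Lf_0\|^2$, and the second adds $\|Pf_\lambda-Pf_0\|_W^2$ to it. In both we have omitted nonnegative terms that do not depend on $\lambda$. These come from the noise in $\boldsymbol L(\ker P)$ and from the error in interpolating exact data. Restoring them can only bring an inefficiency such as $R(\hat\lambda)/\min R$ closer to 1.

Define the noise spectrum $s_i=nE\hat\varepsilon_i^2=n^{-1}\bar{\boldsymbol\phi}_i^TC\bar{\boldsymbol\phi}_i$, the noise energy $S=\sum\hat\varepsilon_i^2$ and its mean $\nu=n^{-1}\sum s_i$. The squared biases and the variances are

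$$b^2=\sum u_i^2\hat g_i^2,\quad b_1^2=\sum\frac{u_i^2\hat g_i^2}{\bar\lambda_i},\quad v=n^{-1}\sum a_i^2s_i,\quad v_1=n^{-1}\sum\frac{s_i\bar\lambda_i}{(\bar\lambda_i+\lambda)^2}.$$

As in [14, (4.6)], the strong robust risk is the deterministic function

$$E\overline R_1=\gamma(b^2+v)+(1-\gamma)\nu\mu_{12}.$$

**Lemma 2.1** *Let $\lambda_\circ=1/\mu_{12}(0)$. Then $V(\lambda)\ge\rho(\lambda_\circ)$ for all $\lambda\in[0,\infty]$. If $0<\lambda<\infty$ and $\rho(\lambda)>0$, then*

$$\frac{\lambda U'}{2U}=\frac Q\rho-H,\qquad H=\frac{\lambda\mu_{12}}{1-\mu_1}+\frac{\kappa M}{1+\kappa\mu_{12}},\tag{2.1}$$

*where $Q=\sum a_iu_i^2\hat y_i^2$ and $M=(n\lambda)^{-1}\sum a_iu_i^2\le\mu_{12}$.*

**Proof.** For each $i$,

$$\frac{1-\mu_1}{u_i}=n^{-1}\sum_{k=1}^N\frac{\bar\lambda_i+\lambda}{\bar\lambda_k+\lambda}\le\bar\lambda_i\mu_{12}(0)+1=\frac1{u_i(\lambda_\circ)},$$

which gives the lower bound for $V$. Formula (2.1), a form of the derivative computed in [14, Lemma 3.3], follows from $\lambda\rho'=2Q$ and $\lambda\mu_{12}'=-2M$. □

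We write $X\lesssim Y$ if $X\le cY$ for all large $n$, with $c$ independent of $n$, $\lambda$ and the indices. We write $X\lesssim_PY$ if, for each $\epsilon>0$, there is a $c$ such that $X\le cY$ with probability at least $1-\epsilon$ for large $n$. When this is asserted on a set of values of $\lambda$, the inequality holds on the whole set simultaneously. The two-sided relations are denoted by $\approx$ and $\approx_P$, and $X\ll Y$ means $X/Y\to0$.

## 3 Optimality for the strong robust risk

No form is imposed in this section on the eigenvalues or on $C$.

**Assumption 3.1** There is a deterministic $\ell\ge\lambda_\circ$, depending on $n$, such that:

(a) $\ell^2\approx\nu\mu_{12}(\ell)$, $\ \mu_{12}(\ell)\to0$ and $\mu_1(\ell)/\mu_{12}(\ell)\to0$;

(b) $\bar\lambda_1\lesssim1$, and $b^2(\lambda)\approx\lambda^2$ and $b_1^2(\lambda)\lesssim\lambda$ for $\ell\le\lambda\le1$.

**Assumption 3.2** $S/\nu\to1$ in probability, and $S_\circ\equiv\sum u_i(\lambda_\circ)^2\hat\varepsilon_i^2\gtrsim_P\nu$.

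Assumption 3.1(a) implies that $\ell\to0$ and $\ell^2=o(\nu)$. Assumption 3.2 requires a fixed share of the noise to lie at high frequencies. Writing $x\wedge\ell=\min\{x,\ell\}$, define

$$\delta_n=\frac1\nu\int_0^\infty\frac{v_1(x)}{\mu_{12}(x\wedge\ell)}\,dx,\qquad\Theta(\lambda)=\sum a_i\hat\varepsilon_i^2 .$$

Note that $\Theta$ decreases to 0 and that $-E\Theta'=v_1$.

**Lemma 3.1** *Under Assumption 3.1,*

$$\delta_n\le\frac{2\max_is_i}{\nu}\,\frac{\mu_1(\ell)}{\mu_{12}(\ell)}.\tag{3.1}$$

*If also $s_1\ge\dots\ge s_N$, then $\delta_n\approx E\Theta(\ell)/\ell^2$.*

**Proof.** The bound (3.1) follows from $v_1\le(\max s_i)\mu_{12}$, $\ \ell\le\mu_1(\ell)/\mu_{12}(\ell)$ and $\int_\ell^\infty\mu_{12}\le\mu_1(\ell)$.

The contribution of $x\ge\ell$ to $\delta_n$ equals $E\Theta(\ell)/(\nu\mu_{12}(\ell))$. For $x\le\ell$, the integrand is the average of the $s_i$ with weights $\bar\lambda_i(\bar\lambda_i+x)^{-2}$. The ratio of the weight at $\ell$ to the weight at $x$ is nonincreasing in $i$. If the $s_i$ are nonincreasing, Chebyshev's sum inequality therefore bounds the integrand by $v_1(\ell)/\mu_{12}(\ell)$. Since $\ell v_1(\ell)\le E\Theta(\ell)$, the contribution of $x\le\ell$ is at most that of $x\ge\ell$. □

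**Theorem 3.1** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(a) If $\delta_n\to0$, then, for each fixed $B>0$,*

$$\overline V_1(\lambda)-\gamma S=E\overline R_1(\lambda)(1+o_P(1))\tag{3.2}$$

*uniformly on $\mathcal D_B=\{\lambda\in[0,\infty]:\mu_{12}(\lambda)\le B\}$, and the global minimizer satisfies*

$$\frac{E\overline R_1(\hat\lambda)}{\min_{[0,\infty]}E\overline R_1}\to1\quad\text{in probability}.\tag{3.3}$$

*(b) If $s_1\ge\dots\ge s_N$, then $\delta_n\to0$ if and only if $E\overline V_1(\ell)-\gamma\nu=E\overline R_1(\ell)(1+o(1))$.*

**Proof.** (a) Put $\Phi=b^2+\kappa\nu\mu_{12}$, and let $\lambda_c$ be the point of $[\ell,1]$ nearest to $\lambda$. Since $b^2$ increases and $\mu_{12}$ decreases, Assumption 3.1 gives

$$\Phi(\lambda)\gtrsim\lambda_c^2+\nu\mu_{12}(\lambda\wedge\ell),\qquad\Phi(\ell)\approx\ell^2 .\tag{3.4}$$

Define $\hat\delta\ge0$ in the same way as $\delta_n$, with $-\Theta'$ in place of $v_1$. Then $E\hat\delta=\delta_n\to0$, and for every $\lambda$,

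$$\Theta(\lambda)=\int_\lambda^\infty-\Theta'(x)\,dx\le\hat\delta\,\nu\mu_{12}(\lambda\wedge\ell)\lesssim\hat\delta\,\Phi(\lambda).\tag{3.5}$$

In particular $v\le E\Theta=o(\Phi)$, so $E\overline R_1=\gamma\Phi(1+o(1))$ uniformly.

Next let $X=\sum u_i^2|\hat g_i\hat\varepsilon_i|$. This function increases and $X(\infty)\le(1+\bar\lambda_1)^2X(1)$, so $X(\lambda)\lesssim X(\lambda_c)$. Because $u_i^4/a_i\le\lambda u_i^2/\bar\lambda_i$, the Cauchy–Schwarz inequality gives

$$X(\lambda_c)^2\le\lambda_cb_1^2(\lambda_c)\Theta(\lambda_c)\lesssim\lambda_c^2\,\hat\delta\ell^2\lesssim\hat\delta\,\Phi(\lambda)^2 .$$

Since $0\le1-u_i^2\le2a_i$, we obtain, uniformly in $\lambda$,

$$|\rho-S-b^2|\le2X+2\Theta=o_P(1)\Phi .\tag{3.6}$$

Now consider the factor $h=(1+\kappa\mu_{12})(1-\mu_1)^{-2}$. We have

$$\mu_1(\lambda)\le\mu_1(\ell)+\ell\mu_{12}(\lambda\wedge\ell)=o(1)\mu_{12}(\lambda\wedge\ell).$$

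Hence $\nu\mu_1=o(\Phi)$ by (3.4). On $\mathcal D_B$ we also get $\mu_1=o(1)$, so $h=1+\kappa\mu_{12}+O(\mu_1)$ is bounded there. Furthermore, $\mu_{12}b^2=o(\Phi)$. Indeed, $\mu_{12}\le\mu_{12}(\ell)\to0$ for $\lambda\ge\ell$, while $b^2\le b^2(\ell)=o(\nu)$ for $\lambda\le\ell$. Combining these facts with (3.6) gives

$$U=h\rho=S+b^2+\kappa S\mu_{12}+o_P(1)\Phi$$

uniformly on $\mathcal D_B$. As $S/\nu\to1$, this proves (3.2).

It remains to exclude minimizers outside $\mathcal D_B$. Since $\lambda_\circ\le\ell$, we have $\rho(\lambda_\circ)\ge S_\circ/2-b^2(\ell)\gtrsim_P\nu$. By Lemma 2.1 and (3.2),

$$\kappa\mu_{12}(\hat\lambda)\rho(\lambda_\circ)\le U(\hat\lambda)\le U(\ell)=\nu(1+o_P(1)).$$

Thus $\hat\lambda\in\mathcal D_B$ with probability as close to 1 as we wish, if $B$ is large. A minimizer of $E\overline R_1$ has $\nu\mu_{12}\lesssim\ell^2=o(\nu)$, so it too lies in $\mathcal D_B$. Comparing (3.2) at these two points proves (3.3).

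(b) We have $E\rho=\nu+b^2+v-2E\Theta$ and $v\le E\Theta$. The expansion of $h$ did not use $\delta_n\to0$, and at $\lambda=\ell$ it gives

$$EU-\nu-E\overline R_1/\gamma=-2E\Theta+o(\ell^2+E\Theta).$$

Also $\ell^2\lesssim E\overline R_1(\ell)\lesssim\ell^2+E\Theta(\ell)$. The stated relation is therefore equivalent to $E\Theta(\ell)=o(\ell^2)$, and Lemma 3.1 completes the proof. □

The conclusion (3.3) is of the type established for GCV by Li [10]. For a decreasing noise spectrum, the theorem says that tracking in expectation at the one point $\ell$ already forces optimality of the random global minimizer.

**Corollary 3.1** *Suppose that the hypotheses of [14, Theorem 4.3] hold, that the errors are normal and that $-1/r<t<t_0$. Then (3.2) and (3.3) hold.*

**Proof.** Put $\ell=n^{-r(1+rt)/(3r+1)}$. We use the following consequences of those hypotheses; see [11] and, in [14], Assumptions 4.1, 4.4 and 4.7, estimates (4.1) and (4.3), and the proofs of Theorems 4.1 and 4.2.

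- The $\hat\varepsilon_i$ are uncorrelated, $s_i\approx\bar\lambda_i^t$ and $\bar\lambda_1\lesssim1$.
- For $\ell\le\lambda\le1$, we have $\mu_1\approx n^{-1}\lambda^{-1/r}$, $\ \mu_{12}\approx n^{-1}\lambda^{-1-1/r}$, $\ b^2\approx\lambda^2$ and $b_1^2\lesssim\lambda^2$.
- For each fixed $q<1/r$, we have $n^{-1}\sum\bar\lambda_i^q\approx n^{-rq}$.

These give $\nu\approx n^{-rt}$ and $\lambda_\circ\approx n^{-r}$. Assumption 3.1 follows by substitution, using $0<1+rt<2$ and $2(r+1)<3r+1$.

If $t\ge0$, then $\max s_i\lesssim1=o(n\nu)$. If $t<0$, taking $q$ large and negative gives $\max s_i\lesssim n^\eta\nu$ for every $\eta>0$. In both cases the variances of $S$ and $S_\circ$ are at most $2\nu\max s_i/n=o(\nu^2)$. By Markov's inequality with $q=1/(2r)$ and $q=-1$, at least half of the eigenvalues are $\approx n^{-r}$. Hence $ES_\circ\gtrsim\nu$, and Assumption 3.2 follows from Chebyshev's inequality.

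For $t<0$, (3.1) gives $\delta_n\lesssim n^\eta\ell\to0$ if $\eta$ is small. For $t\ge0$, note that $\#\{i:\bar\lambda_i>x\}\le2n\mu_1(x)\lesssim x^{-1/r}$ for $\ell\le x\le1$. Summing over dyadic values of $x$ and using $t<1/r$, we get

$$E\Theta(\ell)\lesssim\ell^t\mu_1(\ell)+n^{-1}\sum_{\bar\lambda_i>\ell}\bar\lambda_i^t\lesssim n^{-1}\ell^{t-1/r}.$$

Lemma 3.1 now gives $\delta_n\lesssim n^{-r(rt^2-2rt+1)/(3r+1)}\to0$. □

For the remaining values $-2<t\le-1/r$ admitted in [14], the parameter $n^{-r(1+rt)/(3r+1)}$ does not tend to 0. We will see that R₁GCV is then inconsistent.

## 4 Asymptotic analysis for power law spectra

To go beyond $t_0$, we need information about smaller values of $\lambda$. The first two assumptions below are discrete versions of the eigenvalue decay and of the condition $f_0\in W_\beta$ in [14]. They are stronger in that they concern all $N$ eigenvalues.

**Assumption 4.1** For some $r>1$, $\ \bar\lambda_i\approx i^{-r}$ for $1\le i\le N$.

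**Assumption 4.2** For some $\beta\ge2$, $\ \sum\hat g_i^2\bar\lambda_i^{-\beta}\lesssim1$. Also $\sum\hat g_i^2\gtrsim1$.

Let $J=\lfloor\log_2N\rfloor-1$. Divide the indices into the bands $I_j=[2^j,2^{j+1})$ for $0\le j<J$ and $I_J=[2^J,N]$.

**Assumption 4.3** There are $t\in\mathbb R$ and $\zeta>0$ such that the variables $Z_j=n2^{-j(1-rt)}\sum_{i\in I_j}\hat\varepsilon_i^2$ satisfy

$$EZ_j\lesssim1,\qquad\Pr(Z_j\le x)\lesssim x^\zeta+2^{-\zeta j}\quad\text{uniformly in }x>0 .$$

No independence is required, either within or between bands. As shown in Section 5, Assumption 4.3 holds for all normal errors with $s_i\approx\bar\lambda_i^t$.

Let $\Lambda=[n^{-r},1]$. Splitting the sums at $i=\lambda^{-1/r}$ gives

$$1-\mu_1\approx1,\qquad\mu_{12}\approx M\approx n^{-1}\lambda^{-1-1/r}\quad\text{on }\Lambda.\tag{4.1}$$

Also $\lambda_\circ\approx n^{-r}$. Since $\sum_{i>k}\hat g_i^2\lesssim k^{-2r}$, there is an index $i_*\lesssim1$ with $|\hat g_{i_*}|\gtrsim1$. We have $\hat\varepsilon_{i_*}=O_P(n^{-1/2})$, so the event $\Omega_n=\{|\hat y_{i_*}|\ge|\hat g_{i_*}|/2\}$ has probability tending to 1.

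To treat $R$ and $R_W$ together, let $\theta\in\{0,1\}$ and $w_i=1+\theta\bar\lambda_i^{-1}$. The next lemma controls the random quadratic forms that we need. The idea of summing tail probabilities along a geometric grid is used in [1], and the lower bound $F\gtrsim\lambda^2$ is familiar from the theory of heuristic rules [8].

**Lemma 4.1** *Suppose that Assumptions 4.1–4.3 hold. Let $c_i(\lambda)$ be one of $u_i^2$, $\ a_iu_i^2$ and $w_ia_i^2u_i^2$, with $\beta\ge2+\theta$ in the last case, and put*

$$F=\sum c_i\hat y_i^2,\qquad F^*=\lambda^2+n^{-1}\sum c_ii^{-rt}.$$

*For a deterministic sequence $\ell\in\Lambda$, let $\Delta(\lambda)=\max\{\lambda/\ell,\ell/\lambda\}$. Then, for each $\eta>0$,*

$$\Delta^{-\eta}F^*\lesssim_PF\lesssim_P\Delta^\eta F^*\quad\text{on }\Lambda .$$

*In particular, $F(\ell)\approx_PF^*(\ell)$.*

**Proof.** On $\Lambda$ we have $c_i\lesssim\lambda^2\bar\lambda_i^{-\beta}$ and $c_{i_*}\gtrsim\lambda^2$. Thus $\sum c_i\hat g_i^2\lesssim\lambda^2\lesssim F$ on $\Omega_n$, and the triangle inequality gives $F\approx\lambda^2+\sum c_i\hat\varepsilon_i^2$ on this event. Both $c_i$ and $i^{-rt}$ vary by bounded factors within a band. Therefore, on $\Omega_n$,

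$$\frac F{F^*}\approx Y\equiv\pi_{-1}+\sum_{j=0}^J\pi_jZ_j,\qquad\pi_{-1}=\frac{\lambda^2}{F^*},\quad\pi_j=\frac{\sum_{i\in I_j}c_ii^{-rt}}{nF^*}.$$

The weights $\pi_j$ are deterministic and sum to 1. Hence $\Pr(Y\ge x)\lesssim1/x$.

Put $j_n=\sqrt{\log n}$. The bands with $j\le j_n$ have total weight

$$\lesssim n^{-1}\sum_{i<2^{j_n+1}}i^{r(\beta-t)}\to0,$$

uniformly on $\Lambda$. If $Y\le x<1/4$, then $\pi_{-1}+\sum_{Z_j>4x}\pi_j\le1/4$. For large $n$, the bands with $j>j_n$ and $Z_j\le4x$ must then have total weight at least $1/2$. Markov's inequality for this total weight gives

$$\Pr(Y\le x)\lesssim x^\zeta+2^{-\zeta j_n}.$$

Apply the two tail bounds at the $O(\log n)$ points $2^k\ell\in\Lambda$, $k\in\mathbb Z$. For $B>4$, the probability that $Y$ lies outside $[B^{-1}2^{-\eta|k|},B2^{\eta|k|}]$ at one of them is $\lesssim B^{-1}+B^{-\zeta}+o(1)$. Finally, $F$, $F^*$ and $\Delta$ change by bounded factors when $\lambda$ does, so the bounds extend to all of $\Lambda$. □

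We write $\rho^*$ and $Q^*$ for $F^*$ when $F=\rho$ and $F=Q$.

### 4.1 Optimal parameters

Let $\mathcal R=\sum w_i(a_i\hat y_i-\hat g_i)^2$, so that $\mathcal R=R$ if $\theta=0$ and $\mathcal R=R_W$ if $\theta=1$. In this subsection we assume

$$\theta-2<t<\theta+1/r.\tag{4.2}$$

Equivalently, $p=\theta+1/r-t$ satisfies $0<p<2+1/r$. On $\Lambda$,

$$v^*(\lambda)\equiv n^{-1}\sum w_ia_i^2i^{-rt}\approx\begin{cases}n^{-1}\lambda^{-p},&p<2,\\ n^{-1}\lambda^{-2}\log(2n^r\lambda),&p=2,\\ n^{r(p-2)-1}\lambda^{-2},&p>2,\end{cases}\tag{4.3}$$

because the $i$th summand is $\approx i^{rp-1}\min\{1,(i^r\lambda)^{-2}\}$. In each case $v^*\gtrsim n^{-1}\lambda^{-p}$.

Define $\lambda_{\rm opt}$ by $\lambda_{\rm opt}^2=v^*(\lambda_{\rm opt})$. Then $n^{-1/2}\ll\lambda_{\rm opt}\lesssim n^{-c}$ for some $c>0$. For $p<2$, it has the order of $\lambda^*$ if $\theta=0$ and of $\lambda_W^*$ if $\theta=1$. The following lemma is a counterpart of [14, Theorems 4.1 and 4.2] for the actual errors.

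**Lemma 4.2** *Suppose that Assumptions 4.1–4.3 and (4.2) hold with $\beta\ge2+\theta$, and let $\lambda\in[0,\infty]$ be random.*

*(a) If $\lambda\approx_P\ell$ for a deterministic $\ell\in\Lambda$, then $\mathcal R(\lambda)\approx_P\ell^2+v^*(\ell)$.*

*(b) We have $\min_{[0,\infty]}\mathcal R\approx_P\lambda_{\rm opt}^2$. Moreover, $\mathcal R(\lambda)\lesssim_P\min\mathcal R$ if and only if $\lambda\approx_P\lambda_{\rm opt}$.*

**Proof.** Take $c_i=w_ia_i^2u_i^2$ in Lemma 4.1. Since $p>0$, the terms with $i\gtrsim\lambda^{-1/r}$ make up a fixed proportion of the sum in (4.3), and they have $u_i\approx1$. Thus $F^*\approx\lambda^2+v^*$. With $\Delta$ centered at $\lambda_{\rm opt}$ and $q=\min\{p,1\}$, (4.3) gives $F^*\gtrsim\Delta^q\lambda_{\rm opt}^2$. Hence

$$F\gtrsim_P\Delta^{q/2}\lambda_{\rm opt}^2\quad\text{on }\Lambda .\tag{4.4}$$

Let $\hat v=\sum w_ia_i^2\hat\varepsilon_i^2$, which decreases in $\lambda$. We have

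$$E\hat v\lesssim v^*,\qquad\sum w_iu_i^2\hat g_i^2\lesssim(\lambda\wedge1)^2,\qquad F\lesssim\lambda^2+\hat v.\tag{4.5}$$

We claim that

$$\mathcal R\approx_P(\lambda\wedge1)^2+\hat v\quad\text{on }[0,\infty].\tag{4.6}$$

The upper bound follows from (4.5). For the lower bound, choose $\epsilon_n$ with $n^{-1/2}\ll\epsilon_n\ll\lambda_{\rm opt}$. For $\lambda\ge\epsilon_n$, the term $i_*$ alone gives $\mathcal R\gtrsim_P(\lambda\wedge1)^2$, and then $\hat v\lesssim\mathcal R+(\lambda\wedge1)^2\lesssim_P\mathcal R$. For $\lambda\le\epsilon_n$, (4.4) and (4.5) give $\hat v(\lambda)\ge\hat v(\epsilon_n)\gtrsim_P\lambda_{\rm opt}^2\gg\epsilon_n^2$, so the bias is negligible. This proves (4.6).

By (4.5) and Lemma 4.1, $\ell^2+\hat v(\ell)\approx_P\ell^2+v^*(\ell)$. The right side of (4.6) changes by a bounded factor when $\lambda$ does, so (a) follows.

By (4.4)–(4.6), $\mathcal R\gtrsim_P\Delta^{q/2}\lambda_{\rm opt}^2$ on $\Lambda$. Below $\Lambda$ we have $\mathcal R\gtrsim_P\hat v(n^{-r})\gtrsim_P\Delta(n^{-r})^{q/2}\lambda_{\rm opt}^2$, and above $\Lambda$ we have $\mathcal R\gtrsim_P1$. Both of these bounds are $\gg\lambda_{\rm opt}^2$. Together with (a), this proves (b). □

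### 4.2 The order of the R₁GCV estimate

Let $t_1=\min\{2,1+2/r\}$, and note that $0<t_0<1/r<1<t_1$.

**Theorem 4.1** *Suppose that Assumptions 4.1–4.3 hold, and fix $\gamma\in(0,1)$.*

*(a) If $-1/r<t<t_1$, then $\hat\lambda\approx_P\ell_n$, where*

$$\ell_n=\begin{cases}n^{-r(1+rt)/(3r+1)},&-1/r<t\le t_0,\\ n^{-rt/(1+t)},&t_0<t<1/r,\\ (n^{-1}\log n)^{r/(r+1)},&t=1/r,\\ n^{-r/(r+1)},&1/r<t<1,\\ n^{-r/((2-t)r+1)},&1\le t<t_1.\end{cases}\tag{4.7}$$

*(b) If $t\le-1/r$, then $\hat\lambda\gtrsim_P1$ and $R(\hat\lambda)\gtrsim_P1$.*

*(c) If $t=t_1$, then $\hat\lambda\lesssim_P\lambda^*$. If $t>t_1$, then $\hat\lambda\lesssim_Pn^{-r}$.*

**Proof.** Let $\alpha_1=n^{-r/(r+1)}$, so that $\mu_{12}(\alpha_1)\approx1$.

*The case $t\le1/r$.* Put $\nu^*=n^{-1}\sum i^{-rt}$. This has order $n^{-rt}$ if $t<1/r$ and order $n^{-1}\log n$ if $t=1/r$.

We first exclude very small minimizers. Since $\alpha_1^2\le1/n\le\nu^*$, Lemma 4.1 gives

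$$U(\hat\lambda)\le U(\alpha_1)\approx\rho(\alpha_1)\lesssim_P\nu^*.\tag{4.8}$$

It also gives $\rho(\lambda_\circ)\approx\rho(n^{-r})\gtrsim_Pn^{-rt}\gtrsim\nu^*/\log n$. By Lemma 2.1, $\mu_{12}(\hat\lambda)\lesssim_P\log n$. As $\mu_{12}(1/n)\approx n^{1/r}$, we have $\hat\lambda\ge1/n$ with probability tending to 1. Next,

$$\rho(1/n)\gtrsim_Pn^{-1}\sum_{i\ge n^{1/r}}i^{-rt}\approx\nu^*.$$

Since $\rho$ increases and $U\ge(1+\kappa\mu_{12})\rho$, (4.8) yields

$$\rho(\hat\lambda)\approx_P\nu^*,\qquad\mu_{12}(\hat\lambda)\lesssim_P1.\tag{4.9}$$

If $t>-1/r$, large minimizers are excluded as well. For $\lambda\ge1$ we have $Q\gtrsim1/\lambda$ on $\Omega_n$, while $\rho\lesssim_P1+\nu^*=o(n)$ and $H\lesssim1/(n\lambda)$. By (2.1), with probability tending to 1, $U'>0$ on $[1,\infty)$ and hence $\hat\lambda<1$.

On the event $1/n\le\hat\lambda\le1$, we have $U'(\hat\lambda)=0$. Also $H(\hat\lambda)\approx_P\mu_{12}(\hat\lambda)$ there, by (4.1) and (4.9). So (2.1) gives, on this event,

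$$G(\hat\lambda)\approx_P1,\qquad\text{where }G=Q/(\nu^*\mu_{12}).\tag{4.10}$$

To locate the solutions of (4.10), put $G^*=Q^*/(\nu^*\mu_{12})$ and

$$\alpha_2=(\nu^*/n)^{r/(3r+1)},\qquad\alpha_3=(\nu^*)^{1/(1+t)}.$$

If $0\le t\le1/r$, then $\sum a_iu_i^2i^{-rt}\approx\lambda^{t-1/r}$ on $\Lambda$, so

$$G^*\approx(\lambda/\alpha_2)^{3+1/r}+(\lambda/\alpha_3)^{1+t}.$$

In this range, $\alpha_2\lesssim\alpha_3$ exactly when $(1+rt)(1+t)\ge t(3r+1)$, that is, when $t\le t_0$. Thus $\min\{\alpha_2,\alpha_3\}\approx\ell_n$. If $t<0$, then $i^{-rt}\lesssim\nu^*$, so $Q^*-\lambda^2\lesssim\nu^*\lambda M$ and

$$(\lambda/\alpha_2)^{3+1/r}\lesssim G^*\lesssim(\lambda/\alpha_2)^{3+1/r}+\lambda.\tag{4.11}$$

Here $\alpha_2\approx\ell_n$ provided that $t>-1/r$.

For all $-1/r<t\le1/r$, it follows that $G^*\lesssim\lambda/\ell_n$ to the left of $\ell_n$ and $G^*\gtrsim\lambda/\ell_n$ to the right. Lemma 4.1 with $\eta=1/2$ gives

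$$G\lesssim_P(\lambda/\ell_n)^{1/2}\ \text{ on }[n^{-r},\ell_n],\qquad G\gtrsim_P(\lambda/\ell_n)^{1/2}\ \text{ on }[\ell_n,1].$$

With (4.10), this proves that $\hat\lambda\approx_P\ell_n$.

If $t\le-1/r$, then $\alpha_2\gtrsim1$, so (4.11) and Lemma 4.1 with $\ell=1$ give $G\lesssim_P\lambda^{1/2}$ on $\Lambda$. With probability tending to 1, either $\hat\lambda>1$ or (4.10) applies. Hence $\hat\lambda\gtrsim_P1$. The term $i_*$ of $R(\hat\lambda)$ is then $\gtrsim_P1$, which proves (b).

*The case $t>1/r$.* On $\Lambda$ we have $\rho^*\approx\lambda^2+n^{-1}\lambda^{t-1/r}$. For $t<2$, this follows by splitting the sum at $\lambda^{-1/r}$. For $t\ge2$, both sides are $\approx\lambda^2$. By (4.1) and Lemma 4.1, for any center $\ell$ and any $\eta>0$,

$$\Delta^{-\eta}U^*\lesssim_PU\lesssim_P\Delta^\eta U^*\quad\text{on }\Lambda,\tag{4.12}$$

where

$$U^*=\max\{1,n^{-1}\lambda^{-1-1/r}\}\,\max\{\lambda^2,n^{-1}\lambda^{t-1/r}\}.$$

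As a function of $\log\lambda$, $\log U^*$ is convex and piecewise linear, with the following slopes.

- If $1/r<t<1$, the slope is $t-1-2/r<0$ to the left of $\alpha_1$ and at least $t-1/r>0$ to the right.
- If $1\le t<2$, the slope is $t-1-2/r$ to the left of $\lambda^*$ and at least $1-1/r>0$ to the right.
- If $t\ge2$, the slope is at least $1-1/r$ throughout $\Lambda$.

Consequently $U^*\ge\Delta^qU^*(\ell)$ on $\Lambda$ for some $q>0$, where $\ell=\ell_n$ if $t<t_1$ and $\ell=n^{-r}$ if $t>t_1$. If $t=t_1$, the same inequality holds to the right of $\ell=\lambda^*$.

Let $\hat\lambda_c$ be the point of $\Lambda$ nearest to $\hat\lambda$. For $\lambda\le n^{-r}$ we have $\bar\lambda_i+\lambda\approx\bar\lambda_i+n^{-r}$, so $U(\lambda)\approx U(n^{-r})$. For $\lambda\ge1$ we have $u_i\approx1$ and $\mu_{12}\lesssim1$, so $U(\lambda)\approx U(1)$. Hence $U(\hat\lambda_c)\lesssim U(\hat\lambda)\le U(\ell)$.

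Now (4.12) with $\eta=q/2$ gives $\hat\lambda_c\approx_P\ell$ if $t\ne t_1$, and $\hat\lambda_c\lesssim_P\ell$ if $t=t_1$. Since $\ell\to0$, this proves (c). For $t<t_1$ we have $n^{-r}\ll\ell_n\ll1$, so $\hat\lambda=\hat\lambda_c$ with probability tending to 1. This completes the proof of (a). □

The proof explains the threshold $t_0$. Below it, the robustness term is balanced by the bias. Above it, and up to $t=1/r$, the robustness term is balanced by the noise that the fit absorbs.

**Corollary 4.1** *Suppose that Assumptions 4.1–4.3 hold with $\beta\ge3$.*

*(a) $R_W(\hat\lambda)\to0$ in probability if and only if $t>-1/r$.*

*(b) For $-1<t<1+1/r$, $\ R_W(\hat\lambda)\lesssim_P\min R_W$ if and only if $t=0$. For $-2<t<1/r$, $\ R(\hat\lambda)\lesssim_P\min R$ if and only if $t=t_0$.*

*(c) For $t_0<t<1/r$, the ratio in (3.3) tends to $\infty$ in probability.*

**Proof.** By Theorem 4.1(b) and Lemma 4.2(b), we need only consider $t>-1/r$.

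(a) Take $\theta=1$. For $t\le1$, Lemma 4.2(a) reduces the claim to $v^*(\ell_n)\to0$. If $t\le0$, then $v^*(\ell_n)\lesssim\nu^*\mu_{12}(\ell_n)\approx\ell_n^2$. If $0<t\le1$, then $\ell_n\gtrsim\alpha_1$, so $v^*(\ell_n)\approx\ell_n^t\mu_{12}(\ell_n)\lesssim\ell_n^t$. For $t>1$, we have $R_W(\hat\lambda)\lesssim\hat\lambda^2+\sum w_i\hat\varepsilon_i^2$, and the mean of the last sum is $\lesssim n^{-1}\sum i^{r(1-t)}\to0$.

(b) By Lemma 4.2(b), we must decide when $\ell_n\approx\lambda_{\rm opt}$, or equivalently when $v^*(\ell_n)\approx\ell_n^2$. For $\theta=0$ we have $p<2$ and $\lambda_{\rm opt}\approx\lambda^*$. Each of the first two exponents in (4.7) equals that of $\lambda^*$ only if $rt^2-2rt+1=0$.

Now let $\theta=1$. If $t\ge t_0$, then $\ell_n\lesssim\lambda^*\ll\lambda_W^*$. If $t<t_0$ and $p<2$, then $v^*(\ell_n)/\ell_n^2\approx(n^r\ell_n)^t$, which is $\approx1$ only for $t=0$. If $p\ge2$, this ratio is $\lesssim n^{-r(r-1)(3-t)/(3r+1)}\log n\to0$.

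(c) Assumption 4.3 implies $EZ_J\gtrsim1$, so $\nu\approx n^{-rt}=\ell_n^{1+t}$. Therefore $\nu\mu_{12}\approx(\ell_n/\lambda)^{1+t}n^{-1}\lambda^{t-1/r}$ on $\Lambda$. Since $\ell_n\ll\lambda^*$ and $t<1/r$,

$$E\overline R_1(\lambda^*)\lesssim n^{-1}(\lambda^*)^{t-1/r}\ll n^{-1}\ell_n^{t-1/r}\lesssim_PE\overline R_1(\hat\lambda).\qquad\square$$

Part (c) shows that the bound $t_0$ in Corollary 3.1 cannot be raised.

### 4.3 An optimal criterion for unknown correlation

The loss of rate in Corollary 4.1(b) cannot always be repaired by tuning $\gamma$. Take $\theta=1$ and $1/r\le t<1+1/r$. Then $S\lesssim_Pn^{-1}\log n\ll\lambda_{\rm opt}^2$. So, with probability tending to 1, $V(\lambda)\approx\lambda^2$ for all $\lambda$ within any fixed factor of $\lambda_{\rm opt}$, with constants independent of that factor. By (4.1), $U(\lambda/B)\lesssim B^{1/r-1}U(\lambda)$ there, uniformly in $\gamma$. Taking $B$ large shows that no such $\lambda$ is a global minimizer for any $\gamma$.

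The term $\mu_{12}V$ reflects the average noise power, whereas the variance depends on how that power is distributed over the frequencies. We therefore estimate the bias and variance from separate parts of the spectrum. For $\tau\ge1$, define

$$T(\lambda)=\sum_{\bar\lambda_i\ge\tau\lambda}w_iu_i^2\hat y_i^2+\sum_{\bar\lambda_i<\tau\lambda}w_ia_i^2\hat y_i^2 .$$

This function is lower semicontinuous, and we let $\tilde\lambda$ minimize it over $[\bar\lambda_N,\bar\lambda_1]$. Computing $\tilde\lambda$ requires no knowledge of $t$, $r$, $\beta$ or the noise level.

The value $T(\lambda)$ is the squared distance between $f_\lambda$ and a truncated spectral solution. Choosing the parameter by comparing these two kinds of solution was proposed by Hochstenbach, Reichel and Rodriguez [5], who match their residual norms. Here the truncation level is $\tau\lambda$ instead.

**Theorem 4.2** *Suppose that Assumptions 4.1–4.3 and (4.2) hold.*

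*(a) If $\beta\ge2+\theta$ and $\tau$ is fixed, then $\mathcal R(\tilde\lambda)\lesssim_P\min_{[0,\infty]}\mathcal R$.*

*(b) If $\beta>2+\theta$ and $\tau=\log n$, then $\mathcal R(\tilde\lambda)/\min_{[0,\infty]}\mathcal R\to1$ in probability.*

**Proof.** Let $z_i=\hat y_i$ if $\bar\lambda_i\ge\tau\lambda$, and $z_i=0$ otherwise. Then $T=\sum w_i(a_i\hat y_i-z_i)^2$, so the triangle inequality gives

$$|T^{1/2}-\mathcal R^{1/2}|^2\le\Pi\equiv\sum_{\bar\lambda_i\ge\tau\lambda}w_i\hat\varepsilon_i^2+\sum_{\bar\lambda_i<\tau\lambda}w_i\hat g_i^2 .\tag{4.13}$$

Put $\ell=\lambda_{\rm opt}$, fix $B\ge1$, and let $\Pi_B$ be the supremum of $\Pi$ over $[\ell/B,B\ell]$. The first sum in $\Pi$ is largest at $\ell/B$, and band $j$ contributes $\lesssim n^{-1}2^{jrp}$ to its mean. The second sum is largest at $B\ell$ and is controlled by Assumption 4.2. Thus, with constants depending on $B$,

$$E\Pi_B\lesssim n^{-1}(\tau\ell)^{-p}+(\tau\ell)^{\beta-\theta}\lesssim\tau^{-p}\ell^2+(\tau\ell)^{\beta-\theta}.$$

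This is $O(\ell^2)$ in case (a). It is $o(\ell^2)$ in case (b), because $\ell\lesssim n^{-c}$.

By (4.13) and Lemma 4.2, $T(\ell)\lesssim_P\ell^2$. On the other hand, $T\ge F$ for the function $F$ in (4.4). That bound extends to $[\bar\lambda_N,\bar\lambda_1]$, whose endpoints are within constant factors of those of $\Lambda$. Hence

$$\Delta(\tilde\lambda)^{q/2}\ell^2\lesssim_PT(\tilde\lambda)\le T(\ell)\lesssim_P\ell^2,$$

so $\tilde\lambda\approx_P\ell$. Lemma 4.2(b) now gives (a).

For (b), let $\lambda_{\mathcal R}$ minimize $\mathcal R$. For large $B$, both $\tilde\lambda$ and $\lambda_{\mathcal R}$ lie in $[\ell/B,B\ell]$ with probability close to 1. On that event, two applications of (4.13) give

$$\mathcal R(\tilde\lambda)^{1/2}\le\mathcal R(\lambda_{\mathcal R})^{1/2}+2\Pi_B^{1/2}.$$

Since $\Pi_B=o_P(\ell^2)$ and $\mathcal R(\lambda_{\mathcal R})\gtrsim_P\ell^2$, the result follows. □

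Consider the smoothness level $\beta=3$ used in [14]. With $\theta=0$ and $\tau=\log n$, the prediction inefficiency tends to 1 for every $-2<t<1/r$. With $\theta=1$ and fixed $\tau$, the $W$ norm error has the optimal rate for every $-1<t<1+1/r$. Part (a) parallels the known bounds for quasi-optimality [8], while part (b) reduces the constant factor to 1.

## 5 Examples

**Periodic convolution.** Let $W$ be a periodic Sobolev space, $P=I$ and $x_i=i/n$. Let $K$ be a convolution for which $KK^*$ has Fourier eigenvalues $e_k\approx(1+|k|)^{-r}$, $k\in\mathbb Z$. The $\bar\lambda_i$ are the sums of the $e_k$ over residue classes modulo $n$, so Assumption 4.1 holds. The discrete Fourier coefficients of $\boldsymbol g$ are the corresponding sums of the Fourier coefficients $g_k$ of $Kf_0$. Within each class,

$$\Big|\sum_kg_k\Big|^2\le\Big(\sum_ke_k\Big)^\beta\sum_k|g_k|^2e_k^{-\beta}.$$

Hence $\sum\hat g_i^2\bar\lambda_i^{-\beta}\le\sum_{k\in\mathbb Z}|g_k|^2e_k^{-\beta}$, which is finite exactly when $f_0\in W_\beta$. Also $\sum\hat g_i^2\to\|Kf_0\|_{L^2}^2$. Thus Assumption 4.2 holds for every nonzero $f_0\in W_\beta$, $\beta\ge2$.

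The remaining examples concern the errors. They apply to any problem satisfying Assumptions 4.1 and 4.2.

**Normal errors.** Suppose that the errors are normal with $s_i\approx\bar\lambda_i^t$, and allow arbitrary correlations among the $\hat\varepsilon_i$. Then $EZ_j\approx1$, and $Z_j$ has the distribution of $\sum_kd_k\xi_k^2$, where $d_k\ge0$ and the $\xi_k$ are independent standard normal variables. Therefore

$$\Pr(Z_j\le x)\le e\,Ee^{-Z_j/x}=e\prod_k(1+2d_k/x)^{-1/2}\le e(1+2EZ_j/x)^{-1/2}\lesssim x^{1/2},$$

and Assumption 4.3 holds. This includes the covariance model of [14] for every real $t$.

**Short memory errors.** Let the errors be a stationary linear process with independent standardized innovations having bounded fourth moments. Expanding a quadratic form in the innovations gives

$$\operatorname{var}(\boldsymbol\varepsilon^TD\boldsymbol\varepsilon)\lesssim\operatorname{tr}(DCDC)\tag{5.1}$$

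for symmetric matrices $D$. Suppose that the spectral density $\varphi$ is bounded above and away from 0. Then all eigenvalues of $C$ are $\approx1$, so $s_i\approx1$. For $t=0$ we get $EZ_j\approx1$ and $\operatorname{var}Z_j\lesssim2^{-j}$, and Assumption 4.3 follows from Chebyshev's inequality. Assumption 3.2 follows in the same way. Assumption 3.1 holds with $\ell=n^{-r/(3r+1)}$, and (3.1) gives $\delta_n\lesssim\ell$.

So (3.3) holds and, if $\beta\ge3$,

$$\hat\lambda\approx_Pn^{-r/(3r+1)},\qquad R_W(\hat\lambda)\approx_P\min R_W\approx_Pn^{-2r/(3r+1)}.$$

In particular, R₁GCV with any fixed $\gamma$ has the optimal $W$ norm rate for AR(1) errors with any coefficient in $(-1,1)$. This supports the observation in [14, Section 5] that one value of $\gamma$ worked across the correlations tested there.

**Long memory errors.** For the same kind of process, suppose only that $1\lesssim\varphi(\omega)\lesssim|\omega|^{-\alpha}$ on $[-\pi,\pi]$, where $0<\alpha<1/3$. Then $\nu\approx1$, and Assumption 3.1 holds with the same $\ell$. Since $\varphi$ is square integrable, $\operatorname{tr}C^2\lesssim n$, and (5.1) gives Assumption 3.2.

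Let $0<c_i\le1$ and $z=n^{-1}\sum c_i$. Splitting $\varphi$ at the level $z^{-\alpha}$ writes $C$ as a sum of two positive semidefinite matrices. One has norm $\lesssim z^{-\alpha}$ and the other has trace $\lesssim nz^{1-\alpha}$. Hence $n^{-1}\sum c_is_i\lesssim z^{1-\alpha}$.

Taking $c_i=a_i(\ell)$ gives $E\Theta(\ell)\lesssim\ell^{3(1-\alpha)}$, because $\mu_1(\ell)\approx\ell^3$. Taking $c_i=a_i(x)u_i(x)$ for $0<x\le\ell$ gives

$$v_1(x)/\mu_{12}(x)\lesssim(x\mu_{12}(x))^{-\alpha}\lesssim(x\ell^2)^{-\alpha}.$$

Therefore $\delta_n\lesssim\ell^{1-3\alpha}\to0$, and (3.3) holds for these errors too.
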